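\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\ED}{\overset{\alpha}{E\!D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cG}{\mathcal G}
\newcommand{\bG}{\mathbf G}
\newcommand{\be}{\mathbf e}

\title{Second-Order Risk for a Regression Model with respect to $\alpha$-Divergence without Higher Moments of the Explanatory Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the $\alpha$-divergence risk of the maximum likelihood estimator in linear regression with $p$ random explanatory variables and a known smooth error density. Its main term is $(p+2)/(2n)$. We determine the second term for $|\alpha|<1$ and every explanatory vector $x$ with finite variance, and for $|\alpha|\ge1$ under growth and non-degeneracy conditions. An expansion to the order $n^{-2}$ holds if and only if $E|x|^4<\infty$. Otherwise the second term is asymptotically $E\Psi(|x|/\sqrt n)$, where the function $\Psi$ is given by a one-dimensional estimation problem. We prove that $\Psi$ is positive for every error density considered, which gives the exact order of the second term. The results are applied to normal, $t$ and skew-normal errors, and to the sample size lost through heavy tails of $x$.
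\end{abstract}
\noindent MSC(2020) \textit{Subject Classification}: Primary 62F12; Secondary 62J05, 60F99

\section{Introduction}
Let $(y_1,x_1),\dots,(y_n,x_n)$ be an independent sample from the model
\begin{equation}\label{model}
y=\beta'\tilde x+\sigma\epsilon,\qquad \tilde x'=(1,x'),\qquad E[x]=0,\quad E[xx']=I_p .
\end{equation}
The error $\epsilon$ is independent of $x$ and has a known density $f$. The dimension $p\ge1$ is fixed, and $\beta$ and $\sigma$ make up $k=p+2$ unknown parameters.

Put $\alpha'=(1-\alpha)/2$ and $a=\alpha'(1-\alpha')=(1-\alpha^2)/4$. The $\alpha$-divergence between two densities is
\[
\overset{\alpha}{D}[g:g_0]=\frac1a\Bigl(1-\int g^{\alpha'}g_0^{1-\alpha'}\Bigr),
\]
read as $\int g\log(g/g_0)$ for $\alpha=-1$ and as $\int g_0\log(g_0/g)$ for $\alpha=1$. We write $\ED$ for the expected divergence between the distribution of $(y,x)$ fitted by the maximum likelihood estimator (m.l.e.) and the true one.

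Sheena \cite{Sh17} obtained the expansion
\begin{equation}\label{old}
\ED=\frac{p+2}{2n}+\frac{C_\alpha}{n^2}+o(n^{-2}),
\end{equation}
where $C_\alpha$ is computed by a program from the moments of $x$ up to the fourth order. It is an application of the general theorem of \cite{Sh15}. That theorem assumes that the normalized m.l.e.\ and several normalized derivatives of the log-likelihood have bounded moments of a sufficiently high order. It therefore does not decide whether \eqref{old} holds for the examples of \cite{Sh17} in which $x$ has no moment of order $4.2$. When $E|x|^4=\infty$, the coefficient $C_\alpha$ is not defined at all.

The closest other work we know is that of Mourtada \cite{Mo} on least squares. He expresses the quadratic risk exactly through leverage scores, and bounds it from above under a small-ball condition and a fourth moment condition. Spokoiny \cite{Sp} gives finite-sample expansions of general m.l.e.'s and of their risks on events of high probability. To our knowledge, the second term of $\ED$ has not been found for $E|x|^4=\infty$.

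In this paper we find the second term without any assumption on the moments of the estimator. For $|\alpha|<1$, which includes the Hellinger distance, nothing beyond \eqref{model} is assumed about $x$. We show that a finite fourth moment is necessary and sufficient for \eqref{old}, and we give the term that replaces $C_\alpha/n^2$ when it is infinite. We also find that the coefficient of $E|x|^4$ in $C_\alpha$ is always positive. This reverses a conclusion of \cite{Sh17}; see Section 3.1.

Our model for such a result is the leading-term approach to the central limit theorem of Hall \cite{Ha} and Hall and Wang \cite{HW}, where the correction comes from extreme observations. The tail bound for the m.l.e.\ follows the method of Ibragimov and Has'minskii \cite{IH}. The proof that the correction is positive uses an inequality of Nishiyama \cite{Ni}.

Section 2 states the general result. Section 3 treats three error distributions, and Section 4 treats regularly varying tails and the sample size. Section 5 is a summary. The proofs are in the appendices.

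\section{Asymptotic risk of the m.l.e.\ under finite variance}
For $v=(u,s)\in R^2$ define
\[
f_v(y)=e^{-s}f\bigl((y-u)e^{-s}\bigr),\qquad \ell(y;v)=\log f_v(y),\qquad d(v)=\overset{\alpha}{D}[f_v:f].
\]
We always assume the following.
\begin{itemize}
\item[(F)] The density $f$ is positive and $C^5$, and $E|\epsilon|^c<\infty$ for some $c>0$. The derivatives of $\ell(y;v)$ in $v$ of orders $1$ to $5$ are bounded, for $v$ near $0$, by a function $F(y)$ such that $F(\epsilon)$ has all moments.
\end{itemize}
Five derivatives are also assumed in \cite{Sh15}. Log-concavity is not needed. For $|\alpha|\ge1$ the loss is unbounded, and only in this case we add two conditions.
\begin{itemize}
\item[(D)] The function $d$ is finite and continuous. Near $0$ it is $C^5$ and may be differentiated under the integral sign. Moreover
\[
d(u,s)\le Ce^{C|s|}\bigl(1+\omega(|u|)\bigr),\qquad
\frac{d(u,s)}{\omega(|u|)}\to c_\pm\in(0,\infty)\quad(u\to\pm\infty,\ s\to0).
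\]
Here $\omega(t)=t^4$ for $t\le1$, and for $t>1$ either $\omega(t)=t^\gamma$ with $\gamma\ge0$, or $\omega(t)=1+\log t$. In the last case we put $\gamma=0$.
\item[(X)] $E\omega(|x|)<\infty$, and $\Pr(|b'\tilde x|\le t)\le Ct^c$ for some $c,C>0$, all $t>0$ and all unit vectors $b$.
\end{itemize}
For $|\alpha|<1$, (D) follows from (F) with $\omega(t)=\min(t^4,1)$; see Appendix A. The second part of (X) is the small-ball condition of \cite{Mo}. It holds if the projections of $x$ on unit vectors have uniformly bounded densities.

The m.l.e.\ is a measurable global maximizer of the likelihood. When the $\tilde x_i$ span $R^{p+1}$, it is chosen equivariantly under $y_i\mapsto\beta'\tilde x_i+\sigma y_i$. If there is no maximizer, any value may be used. By equivariance we take the true value to be $(\beta,\sigma)=(0,1)$.

Let $\psi=-f'/f$. Rescaling $f$ changes neither the model nor the risk, so we normalize $E\psi^2(\epsilon)=1$ and put
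\[
\eta_2=E[\psi'(\epsilon)^2],\qquad \eta_3=E[\psi(\epsilon)^3],\qquad \eta_4=E[\psi(\epsilon)^4].
\]
As in \cite{Sh17}, with $m_{ijl}$ denoting the third moments of the coordinates of $x$, let
\[
M_1=E|x|^4,\qquad M_{2a}=\sum_{i,j,l}m_{ijl}^2,\qquad M_{2b}=\sum_{i,j,l}m_{iil}m_{jjl}.
\]

Now we define the function that governs the second term. Let $G\sim N(0,1)$ be independent of $\epsilon$. For $\tau\ge0$ put
\begin{gather}
\xi_\tau=\operatorname*{argmax}_{\xi\in R}\Bigl\{-\tfrac12(\xi-G)^2+\log f(\epsilon-\tau\xi)\Bigr\},\qquad m(\tau)=E\xi_\tau^2,\label{xi}\\
\Psi(\tau)=E\,d(\tau G,0)-\tfrac12\bigl(1-m(\tau)\bigr).\label{Psi}
\end{gather}
An explanatory vector of length $\tau\sqrt n$ affects the risk in two ways. As a point at which we predict, it costs $E\,d(\tau G,0)$. As a member of the sample, it reduces the normalized squared error in its own direction from $1$ to $m(\tau)$. The next proposition says that the cost always exceeds the gain.

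\begin{prop}\label{p1}
Assume (F), and also (D) if $|\alpha|\ge1$. Then $\Psi$ is continuous, and there are $c,C>0$ with $c\,\omega(\tau)\le\Psi(\tau)\le C\omega(\tau)$ for all $\tau\ge0$. As $\tau\to0$,
\begin{equation}\label{kappa}
\Psi(\tau)=\kappa\tau^4+O(\tau^5),\qquad \kappa=\frac{36\eta_2+(1+3\alpha^2)\eta_4}{96}>0 .
\end{equation}
\end{prop}

\begin{thm}\label{main}
Assume (F), and also (D) and (X) if $|\alpha|\ge1$.
\begin{enumerate}
\item[(i)] If $E|x|^4<\infty$, then \eqref{old} holds with
\begin{equation}\label{Cshort}
C_\alpha=\kappa M_1+\frac{\eta_3^2}{96}\bigl\{2(2\alpha-3)M_{2a}+3(2\alpha+1)M_{2b}\bigr\}+c_\alpha(p).
\end{equation}
Here $c_\alpha(p)$ is a polynomial in $p$ of degree at most two whose coefficients depend only on $f$ and $\alpha$. It is determined by \eqref{Cfull} below.
\item[(ii)] If $E|x|^4=\infty$, then
\begin{equation}\label{new}
\ED=\frac{p+2}{2n}+\bigl(1+o(1)\bigr)\,E\,\Psi\Bigl(\frac{|x|}{\sqrt n}\Bigr).
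\end{equation}
The last term is positive and has the exact order of $r_n=E\omega(|x|/\sqrt n)$. Moreover $nr_n\to0$ and $n^2r_n\to\infty$.
\end{enumerate}
In particular, $n^2\{\ED-(p+2)/(2n)\}$ is bounded if and only if $E|x|^4<\infty$.
\end{thm}

If the small-ball part of (X) is dropped, the theorem still holds for the loss $\min(\overset{\alpha}{D},1)$.

It remains to write out $C_\alpha$ in full. Give $R^2$ the Fisher inner product of the family $f_v$ at $v=0$, so that $\be=(1,0)$ is a unit vector. Put $\theta=(\beta,s)$ with $s=\log\sigma$, and
\[
A_x\theta=(\beta'\tilde x,s),\qquad |\theta|^2=|(\beta_0,s)|^2+\beta_1^2+\dots+\beta_p^2 .
\]
Adjoints, gradients and norms refer to these inner products. Then $E[A_x^*A_x]=I$ and $A_xA_x^*=I+|x|^2\be\otimes\be$. The loss is $L(\hat\theta)$, where $L(\theta)=E\,d(A_x\theta)$.

Write $\ell',\ell'',\ell'''$ for the derivatives of $\ell(\epsilon;v)$ at $v=0$. Define the trilinear forms
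\[
P=E[\ell'\otimes\ell'\otimes\ell'],\qquad U=E[\ell''\otimes\ell'],\qquad K=E[\ell'''],\qquad T=d'''(0).
\]
For any such form $B$, let $\bar B=E\,B[A_x\cdot,A_x\cdot,A_x\cdot]$. Let $q(h)=(\bar U+\frac12\bar K)[\cdot,h,h]$, and let $\bG$ be standard normal in the parameter space. With $\|\cdot\|_F$ the Frobenius norm,
\begin{equation}\label{Cfull}
\begin{split}
C_\alpha={}&\tfrac12\bigl\{E\|A_x^*\ell''A_x\|_F^2-k-\|\bar U\|_F^2+E|q(\bG)|^2\bigr\}\\
&+\tfrac16\langle\bar T,\bar P\rangle+\tfrac12E\,\bar T[\bG,\bG,q(\bG)]+\tfrac1{24}E\,d^{(4)}(0)[(A_x\bG)^{\otimes4}].
\end{split}
\end{equation}

\section{Three error term distributions}
We return to the three distributions studied in \cite{Sh17}. For $\alpha=\pm1$ we check (D) by dominated convergence in the formulas
\begin{equation}\label{KL}
\begin{aligned}
d(u,s)&=-s+E\log f(\epsilon)-E\log f(u+e^s\epsilon)&&(\alpha=-1),\\
d(u,s)&=s+E\log f(\epsilon)-E\log f\bigl((\epsilon-u)e^{-s}\bigr)&&(\alpha=1).
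\end{aligned}
\end{equation}

\subsection{Normal error term distribution}
Condition (F) is clear. For $\alpha=\pm1$, (D) holds with $\gamma=2$, so the moment condition in (X) is automatic. We have $\xi_\tau=(G+\tau\epsilon)/(1+\tau^2)$, and hence
\begin{equation}\label{PsiN}
\Psi(\tau)=\frac{1-(1+a\tau^2)^{-1/2}}{a}-\frac{\tau^2}{2(1+\tau^2)}\qquad(|\alpha|<1).
\end{equation}
For $\alpha=\pm1$ this becomes $\tau^4/\{2(1+\tau^2)\}$. If $M_1<\infty$, Appendix D gives
\begin{equation}\label{CN}
96\,C_\alpha=(39+9\alpha^2)M_1+24(2+\alpha)p^2+48(5+3\alpha+\alpha^2)p+204+200\alpha+84\alpha^2 .
\end{equation}

For $|\alpha|>1$ the risk is infinite for all large $n$. Indeed, $d(u,s)=\infty$ for every $u$ as soon as $\alpha'e^{-2s}+1-\alpha'<0$. Scaled copies of the sample have equivalent distributions, so by equivariance $\log\hat\sigma$ falls in this half-line with positive probability.

The coefficient of $M_1$ in \eqref{CN} is $(3\alpha^2+13)/32$. The value printed in \cite{Sh17} is $(3\alpha^2-8\alpha-27)/32$, which is negative for the usual $\alpha$. The general formula of \cite{Sh15} agrees with our $\kappa$. The difference comes from the program in \cite{Sh17}, whose routine \texttt{ll12} multiplies $M_1$ by $\eta_{(00)(00)}$ in place of $\eta_{(00)00}$. The constant terms also differ, by one, because the program uses $p$ for the number of parameters. The other terms of \eqref{CN} agree with \cite{Sh17}.

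The sign can be checked directly. For $\alpha=-1$, the distribution of $x$ enters the risk only through $\frac12E\tr(\sum_i\tilde x_i\tilde x_i')^{-1}$, whose expansion contains $+M_1/(2n^2)$.

\subsection{$t$ error term distribution}
For $\nu$ degrees of freedom, the derivatives of $\ell$ are bounded in $y$, locally uniformly in $v$. Hence (F) holds. By \eqref{KL}, (D) holds for $\alpha=\pm1$ with $\omega(t)=1+\log t$ for $t>1$.

For $|\alpha|>1$, (D) holds with $\gamma=(\nu+1)(|\alpha|-1)/2$. To see this for $\alpha<-1$, write
\[
\int f_v^{\alpha'}f^{1-\alpha'}=e^{s(1-\alpha')}\int f(y)^{\alpha'}f(u+e^sy)^{1-\alpha'}dy .
\]
The integrand is at most $Ce^{C|s|}(1+|u|)^\gamma f(y)$, so dominated convergence applies. The case $\alpha>1$ follows by exchanging the two densities.

For $\nu=3$, the moments of the beta variable $\nu/(\nu+\epsilon^2)$ give $\eta_2=13/8$, $\eta_3=0$ and $\eta_4=3/2$ after normalization. Thus
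\[
\kappa=(40+3\alpha^2)/64 .
\]
With $\alpha=3$ we have $\gamma=4$. So for $t(3)$ errors and $\alpha=0,\pm1,3$, part (i) applies to the multivariate $t$ and Pareto explanatory variables of index $4.2$ used in \cite{Sh17}.

\subsection{Skew-normal error term distribution}
Let $f(y)=2\phi(y)\Phi(by)$. The ratio $g=\phi/\Phi$ grows at most linearly and satisfies $g'=-g(y+g)$. So all derivatives of $\log f$ grow at most polynomially, and (F) holds. Since $-\log f(y)/y^2$ has positive limits at $\pm\infty$, (D) holds for $\alpha=\pm1$ with $\gamma=2$. For $|\alpha|>1$ the risk is infinite by the argument of Section 3.1.

Skewness brings $M_{2a}$ and $M_{2b}$ into \eqref{Cshort}. In contrast, no joint moment of $x$ appears in \eqref{new}, whose second term depends only on the distribution of $|x|$.

\section{Heavy-tailed explanatory variables and the sample size}
Suppose that $\Pr(|x|>t)$ is regularly varying with index $-\iota$, where $\max(2,\gamma)<\iota<4$. The measures $\Pr(|x|/\sqrt n\in d\tau)/\Pr(|x|>\sqrt n)$ converge vaguely to $\iota\tau^{-\iota-1}d\tau$ on $(0,\infty)$. Karamata's theorem and the bound $\Psi\le C\omega$ control both ends of the half-line. Under the conditions of Theorem \ref{main} we obtain
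\begin{equation}\label{rv}
\ED-\frac{p+2}{2n}\sim\Pr(|x|>\sqrt n)\;\iota\int_0^\infty\Psi(\tau)\tau^{-\iota-1}d\tau .
\end{equation}
The constant is positive by Proposition \ref{p1}. For normal errors and $\iota=2\varsigma$, integration by parts in \eqref{PsiN} shows that it equals
\[
\frac{\Gamma(2-\varsigma)}{2(\varsigma-1)}\Bigl\{\Gamma(\varsigma+1)-\frac2{\sqrt\pi}\,a^{\varsigma-1}\Gamma\bigl(\varsigma+\tfrac12\bigr)\Bigr\}.
\]
For example, it is $3\pi/4$ when $\iota=3$ and $\alpha=\pm1$. At the boundary, if $\Pr(|x|>t)\sim ct^{-4}$ and $\gamma<4$, then \eqref{kappa} shows that the second term is asymptotic to $2c\kappa\,n^{-2}\log n$.

To express this in observations, define $n^\circ$ by $\ED=(p+2)/(2n^\circ)$. The number of observations lost relative to the first-order formula is
\[
n-n^\circ=\bigl(1+o(1)\bigr)\frac{2n^2}{p+2}\Bigl(\ED-\frac{p+2}{2n}\Bigr).
\]
It tends to $2C_\alpha/(p+2)$ if $E|x|^4<\infty$, and to $+\infty$ otherwise. In the setting of \eqref{rv} it is regularly varying in $n$ with index $2-\iota/2$.

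\section{Summary and Discussion}
\begin{itemize}
\item Under the conditions of Theorem \ref{main}, the $n^{-2}$ expansion holds exactly when $x$ has a finite fourth moment.
\item Without that moment, the second term is $E\Psi(|x|/\sqrt n)$. For $|\alpha|<1$ its order is $E\min(|x|^4/n^2,1)$, whatever the error density in (F).
\item A larger fourth moment increases $C_\alpha$, for every $\alpha$ and every error density covered by the theorem. At second order, heavy tails of $x$ make the estimation harder.
\item We have kept $p$ fixed and $f$ known, and we have not given rates for the $o(\cdot)$ terms.
\end{itemize}

\appendix
\section{Proof of Proposition \ref{p1}}
The constants $c,C>0$ may change from line to line. They depend only on $f$, $\alpha$ and the distribution of $x$.

\subsection*{Preliminaries}
Since $\int|f'|<\infty$, $f$ is bounded and vanishes at infinity. H\"older's inequality and $E|\epsilon|^c<\infty$ give $\int f^{1-c}<\infty$ for small $c$. Hence $\zeta=\log(\sup f/f(\epsilon))$ has an exponential moment. By a change of location and scale, the derivatives of $\ell$ at $v$ have all moments under $f_v$, locally uniformly in $v$. The first derivative has mean zero and $L^j$ norm at most $C_je^{|s|}$.

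Let $|\alpha|<1$. The first five derivatives of $f_v^{\alpha'}$ are pointwise continuous in $v$ and locally bounded in $L^{1/\alpha'}$. They are therefore weakly continuous. Pairing them with $f^{1-\alpha'}$ shows that $d$ is $C^5$ and may be differentiated under the integral sign.

The affinity $\rho(v)=\int\sqrt{f_vf}$ satisfies
\begin{equation}\label{aff}
\rho(u,s)\le(1+u^2)^{-c}(\cosh s)^{-c}.
\end{equation}
Indeed, $1-\rho(v)\sim|v|^2/8$ near $0$, and $\rho$ is continuous and less than $1$ elsewhere. So it is enough to prove polynomial decay in $e^{|s|}+|u|$. For any set $I$ we have $\rho\le(\int_If_v)^{1/2}+(\int_{I^c}f)^{1/2}$. For $s\ge0$, the choice $I=[-e^{s/2},e^{s/2}]$ gives $\rho\le Ce^{-cs}$, and $s<0$ is symmetric. If $e^{|s|}\le|u|^{1/2}$, the choice $I=[-|u|/2,|u|/2]$ gives $\rho\le C|u|^{-c}$. This proves \eqref{aff}.

For $|\alpha|<1$, H\"older's inequality gives $\int f_v^{\alpha'}f^{1-\alpha'}\le\rho^{2\min(\alpha',1-\alpha')}$. Hence (D) holds with $\gamma=0$ and $c_\pm=1/a$.

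\subsection*{Small and large $\tau$}
Integration by parts gives
\begin{equation}\label{ibp}
E\psi'=1,\quad E\psi''=E\psi\psi'=\tfrac12\eta_3,\quad E\psi^2\psi'=\tfrac13\eta_4,\quad E\psi'''=E\psi\psi''=\tfrac13\eta_4-\eta_2 .
\end{equation}
With $r=f_v(\epsilon)/f(\epsilon)-1$, the Taylor coefficients of $d$ up to order four are those of
\[
E\bigl[r^2/2+(\alpha'-2)r^3/6+(\alpha'-2)(\alpha'-3)r^4/24\bigr].
\]
In particular $d(v)=|v|^2/2+O(|v|^3)$. For $s=0$ we have $r=u\psi+u^2(\psi^2-\psi')/2+u^3(\psi^3-3\psi\psi'+\psi'')/6+\cdots$. By \eqref{ibp},
\begin{equation}\label{dexp}
d(u,0)=\frac{u^2}2-\frac{\alpha\eta_3}{12}u^3+\Bigl(\frac{(1-3a)\eta_4}{72}-\frac{\eta_2}{24}\Bigr)u^4+O(|u|^5).
\end{equation}

The maximum of $G\xi-\xi^2/2+\log f(\epsilon-\tau\xi)$ over $\xi$ is a finite convex function of $G$, and every maximizer is a subgradient. So $\xi_\tau$ is almost surely unique. Comparison with $\xi=0$ gives $(\xi_\tau-G)^2\le G^2+2\zeta$. Thus all moments of $\xi_\tau$ are bounded in $\tau$, and $m$ is continuous. The same comparison shows that $\tau\xi_\tau$ stays bounded as $\tau\to\infty$, so $m(\infty)=0$. By (D), $\Psi$ is continuous.

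As $\tau\to0$, the event $|\tau\xi_\tau|>c$ has probability $O(\tau^j)$ for every $j$. Outside it we expand the equation $\xi_\tau=G+\tau\psi(\epsilon-\tau\xi_\tau)$, using (F). This gives, in $L^2$,
\begin{align*}
\xi_\tau={}&G+\tau\psi-\tau^2\psi'G+\tau^3\bigl(\tfrac12\psi''G^2-\psi\psi'\bigr)\\
&+\tau^4\bigl(\psi'^2G+\psi\psi''G-\tfrac16\psi'''G^3\bigr)+O(\tau^5).
\end{align*}
By \eqref{ibp}, $m(\tau)=1-\tau^2+\eta_2\tau^4+O(\tau^5)$. Together with \eqref{dexp} this proves \eqref{kappa}.

If $\omega$ is unbounded, (D) shows that $\Psi(\tau)/\omega(\tau)$ has a finite positive limit at infinity. If $\omega$ is bounded, so is $\Psi$, and \eqref{mono} below with \eqref{aff} gives $\liminf_{\tau\to\infty}\Psi(\tau)\ge4-\frac12$. It remains to prove that $\Psi(\tau)>0$ for each $\tau>0$.

\subsection*{Positivity}
For $y,z>0$, the Cauchy--Schwarz inequality gives
\[
\int_z^yt^{\alpha'-1}dt\int_z^yt^{-\alpha'}dt\ge4(\sqrt y-\sqrt z)^2 .
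\]
Put $y=f_{(u,0)}$ and $z=f$, and integrate over the real line. The left side becomes $d(u,0)+d(-u,0)$. Therefore
\begin{equation}\label{mono}
E\,d(\tau G,0)\ge4\bigl(1-E\rho(\tau G,0)\bigr).
\end{equation}
Let $J(\cdot)$ denote Fisher information for location. By \eqref{xi}, $\xi_\tau-G$ is a function of $\epsilon-\tau G$. Hence
\[
m(\tau)\ge E\operatorname{Var}(G\mid\epsilon-\tau G)=1-\tau^2J(\epsilon+\tau G).
\]
So it suffices to prove
\begin{equation}\label{key}
\tau^2J(\epsilon+\tau G)<8\bigl(1-E\rho(\tau G,0)\bigr).
\end{equation}
The proof does not use the normalization of $f$, so we may rescale and take $\tau=\sqrt2$.

Let $X_1=\epsilon+G_1$ and $X_2=X_1+G_2$, with independent standard normal $G_1,G_2$. Let $\mathcal P$ be convolution with the standard normal density, and put $\mu=-(\log\mathcal Pf)'$. Given $X_1=y$, the variable $G_1$ has mean $\mu(y)$ and variance $1-\mu'(y)$. The affinity of this conditional distribution with $N(0,1)$ is $b(y)=\mathcal P\sqrt f(y)/\sqrt{\mathcal Pf(y)}$. Thus
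\[
Eb(X_1)^2=\|\mathcal P\sqrt f\|_2^2=E\rho(\sqrt2G,0).
\]
Nishiyama \cite[Theorem 1]{Ni} proved the following. If two distributions have affinity $b$, difference of means $\mu$ and standard deviations $\sigma_1,\sigma_2$, then $1-b^2\ge\mu^2/\{\mu^2+(\sigma_1+\sigma_2)^2\}$. With all functions evaluated at $X_1$, we get
\begin{equation}\label{strict}
4(1-Eb^2)\ge E\frac{4\mu^2}{\mu^2+(1+\sqrt{1-\mu'})^2}>E\frac{4\mu^2}{\mu^2+4-2\mu'} .
\end{equation}
The last inequality is strict, since otherwise $\mu\mu'\equiv0$ and $\mathcal Pf$ would not be integrable.

Take $h\in C_c^\infty$ and put $g=\mathcal Ph$. Integration by parts gives $E[g\mu]=Eg'$ and $E[g^2\mu']=E[g^2\mu^2-2gg'\mu]$. So the right side of \eqref{strict} is at least
\begin{align*}
E\bigl[2g\mu-\tfrac14g^2(\mu^2+4-2\mu')\bigr]
&=E\bigl[2g'-g^2+\tfrac14g^2\mu^2-gg'\mu\bigr]\\
&\ge E[2g'-g^2-g'^2].
\end{align*}
Now $g'=\mathcal Ph'$ and $g'(y)=E[G_2h(y+G_2)]$. Bessel's inequality gives $g^2+g'^2\le\mathcal P(h^2)$. The last expectation is therefore at least $E[2h'(X_2)-h(X_2)^2]$, whose supremum over $h$ is $J(X_2)$. This proves \eqref{key}. \hfill\textit{Q.E.D.}

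\section{Tail of the m.l.e.}
The function $n\omega(|x|/\sqrt n)$ tends to zero and is at most $|x|^2+\omega(|x|)$. Hence $nr_n\to0$. By Fatou's lemma, $\liminf n^2r_n\ge E|x|^4$. If $E|x|^4<\infty$, dominated convergence gives $n^2r_n\to E|x|^4$.

Fix $\delta\in(0,\frac12]$. From now on $n$ is large, depending on $\delta$. The constants $c,C$ and those in $O(\cdot)$ do not depend on $\delta$, while $C_\delta$ and $o(\cdot)$ may.

Call $x$ \emph{large} if $|x|>\delta\sqrt n$, and \emph{small} otherwise. Let $\pi_n$ be the probability that $x$ is large, so that $\pi_n\le\delta^{-4}r_n$ and $n\pi_n\to0$. Write $X=(x_1,\dots,x_n)$ and $A_i=A_{x_i}$, and let $N$ be the number of large $x_i$. For a set of indices $I$ put
\[
Z_I(\theta)=\prod_{i\in I}\frac{f_{A_i\theta}(\epsilon_i)}{f(\epsilon_i)},\qquad Y_I=1+\frac1n\sum_{i\in I}\|A_i\|^2 .
\]
We write $Z$ and $Y$ when $I$ is the set of indices of the small $x_i$. Given this set, $Y-1$ is a sum of independent terms in $[0,1]$ with bounded total mean. So each conditional moment of $Y$ is bounded.

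The variables $(b'\tilde x)^2$, $|b|=1$, are uniformly integrable with mean one. Hence $\Pr(|b'\tilde x|\ge c_0)\ge2c_0$ for some $c_0>0$ and all unit $b$. Let $\cG$ be the event that $N\le n^{1/4}$ and that, for every unit $b$, at least $c_0n$ indices satisfy $|b'\tilde x_i|\ge c_0$. The Vapnik--Chervonenkis inequality and the bound $\Pr(N\ge j)\le(n\pi_n)^j$ give $\Pr(\cG^c)=O(n^{-j})$ for every $j$.

Put $V(\theta)=\log(1+|\theta|^2)+\log\cosh s$. For fixed $j$ and $c$,
\begin{equation}\label{poly}
(1+\sqrt n|\theta|)^je^{j|s|}\le C_{j,c}\,e^{cnV(\theta)} .
\end{equation}
By (D), $d(v)\le Ce^{C|s|}(|v|^2+\omega(|u|))$. Also $\omega(tt')\le(1+t)^C\omega(t')$. It follows that
\begin{equation}\label{Lbound}
nL(\theta)\le Ce^{C|s|}(1+\sqrt n|\theta|)^C,\qquad L(\theta)\le Ce^{CV(\theta)},
\end{equation}
and, for large $x$,
\begin{equation}\label{dbound}
d(A_x\theta)\le C_\delta\, e^{C|s|}(1+\sqrt n|\theta|)^C\,\omega(|x|/\sqrt n).
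\end{equation}

\begin{lem}\label{tail}
(a) On $\cG$ the m.l.e.\ exists almost surely, and $E[e^{cnV(\hat\theta)}\mid X]\le C^{N+1}Y^k$.

(b) $E[L(\hat\theta);\cG^c]=o(n^{-2})$.
\end{lem}
\noindent\textit{Proof.} Let $Q$ be a cube of side $n^{-1/2}$. Apply the Sobolev embedding $W^{1,k+1}\subset C^0$ to $Z_I^{3/(4k+4)}$. This gives
\[
\sup_QZ_I^{3/4}\le Cn^{k/2}\int_QZ_I^{3/4}\bigl(1+n^{-1/2}|\nabla\log Z_I|\bigr)^{k+1}d\theta .
\]
Write $Z_I^{3/4}=Z_I^{1/4}Z_I^{1/2}$ and use the Cauchy--Schwarz inequality given $X$. Under the measure with density $Z_I(\theta)$, the score is a sum of independent centered vectors. The Marcinkiewicz--Zygmund inequality then yields
\begin{equation}\label{sob}
E\Bigl[\sup_QZ_I^{3/4}\Bigm|X\Bigr]\le CY_I^{(k+1)/2}n^{k/2}\int_Qe^{(k+1)|s|}\prod_{i\in I}\rho(A_i\theta)^{1/2}d\theta .
\end{equation}

(a) On $\cG$, \eqref{aff} bounds the product over the small $x_i$ by $e^{-cnV(\theta)}$. For $\theta,\theta'\in Q$ we have $nV(\theta)\le C+CnV(\theta')$. Let $\Xi=\sup_\theta\{\log Z(\theta)+c_1nV(\theta)\}$ with $c_1$ small. Summing \eqref{sob} over a partition into cubes gives $E[e^{3\Xi/4}\mid X]\le CY^k$.

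A large $x_i$ adds at most $|s|+\zeta_i$ to the log-likelihood ratio, however long it is. Since $|s|\le C(\sqrt V+V)$ and $N\le n^{1/4}$, we have $N|s|\le c_1nV/2+C$. The full log-likelihood ratio is therefore at most
\[
C+\Xi+\sum_{x_i\text{ large}}\zeta_i-c_1nV(\theta)/2 .
\]
This tends to $-\infty$ as $|\theta|\to\infty$, so a maximizer exists. At the maximizer the bound is nonnegative. Given $X$, $\Xi$ and these $\zeta_i$ are independent, and (a) follows.

(b) For $|\alpha|<1$ the loss is bounded and there is nothing more to prove. Otherwise (X) and \eqref{aff} give $E\rho(A_x\theta)^{1/2}\le e^{-cV(\theta)}$ when $V(\theta)$ exceeds a constant. Take $I=\{1,\dots,n\}$ and $t\ge t_1$, with $t_1$ a large constant. Sum \eqref{sob} over the cubes that meet $\{V\ge t\}$. We obtain
\[
\Pr\Bigl(\sup_{V\ge t}Z_I\ge1\Bigm|X\Bigr)\le\min\bigl(1,CY_I^{(k+1)/2}B_t\bigr)\le CY_I^{1/2}B_t^{1/(k+1)},
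\]
where $EB_t\le Ce^{-cnt}$. Since $EY_I\le C$, the Cauchy--Schwarz and Jensen inequalities bound the unconditional probability by $Ce^{-cnt}$. Thus the m.l.e.\ exists almost surely, and $EL(\hat\theta)^2\le C$ by \eqref{Lbound}. Hence $E[L(\hat\theta);\cG^c]\le C\Pr(\cG^c)^{1/2}$. \hfill\textit{Q.E.D.}

\medskip
The small-ball condition is used only in (b). By (a), \eqref{poly} and \eqref{Lbound}, $E[L(\hat\theta)^3;\cG]=O(n^{-3})$. This justifies the remark on the truncated loss after Theorem \ref{main}.

\section{Proof of Theorem \ref{main}}
Write $\tau=|x|/\sqrt n$. Split $L=L_0+L_1$, where $L_0$ is the integral of $d(A_x\theta)$ over small $x$ and $L_1$ is the integral over large $x$. Lemma \ref{tail} and \eqref{poly}--\eqref{dbound} give
\begin{equation}\label{drop}
\begin{aligned}
E[L(\hat\theta);N\ge2,\cG]&\le Cn^{-1}E[C^N;N\ge2]\le Cn\pi_n^2=o(r_n),\\
E[L_1(\hat\theta);N=1,\cG]&\le C_\delta\, r_n\,n\pi_n=o(r_n).
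\end{aligned}
\end{equation}
Three parts of the risk remain.

\subsection*{The effect of one large vector}
\begin{lem}\label{large}
We have
\begin{align}
E[L_1(\hat\theta);N=0,\cG]&=E[d(\tau G,0);\tau>\delta]+o(r_n),\label{test}\\
E[L_0(\hat\theta);N=1,\cG]&=\tfrac12E[k-1+m(\tau);\tau>\delta]+o(r_n).\label{train}
\end{align}
\end{lem}
\noindent\textit{Proof.} Conditioning $n$ or $n-1$ of the $x_i$ to be small changes their joint distribution by at most $n\pi_n$ in total variation. Also $\max_i|x_i|=o_P(\sqrt n)$ for an i.i.d.\ sample with finite variance. So Taylor's formula and (F) give
\begin{equation}\label{lan}
\log Z(h/\sqrt n)=\langle S_n,h\rangle-\tfrac12|h|^2+o_P(1),\qquad S_n\Rightarrow\bG,
\end{equation}
uniformly for bounded $h$. In both cases below, the conditional probability of $\cG$ tends to one. Lemma \ref{tail} gives the tightness of $h_n=\sqrt n\hat\theta$ and the uniform integrability that we use.

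Given $N=0$, \eqref{lan} implies $h_n\Rightarrow\bG$. We claim that
\[
E[d(A_x\hat\theta);\cG\mid N=0]-E\,d(\tau G,0)=o(\omega(\tau))
\]
uniformly in large $x$. It suffices to consider sequences of $x$ along which $x/|x|$ converges and $\tau\to\tau_\infty\in[\delta,\infty]$. If $\tau_\infty<\infty$, then $A_x\hat\theta\Rightarrow(\tau_\infty G,0)$, and we use the continuity of $d$. If $\tau_\infty=\infty$, then (D) shows that $d(A_x\hat\theta)/\omega(\tau)$ and $d(\tau G,0)/\omega(\tau)$ both converge in distribution to $c_{\operatorname{sgn}G}|G|^\gamma$. By \eqref{dbound} the expectations converge too. Integration over $x$ proves \eqref{test}.

Next condition on $x_1=x$ being large and all the others being small. Take a sequence as above. Let $h^{(1)}$ be the coordinate of $h$ along the slope direction $\lim x/|x|$.

If $\tau_\infty<\infty$, the full log-likelihood converges, up to a constant, to
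\[
\langle\bG,h\rangle-\tfrac12|h|^2+\log f(\epsilon-\tau_\infty h^{(1)}).
\]
Its maximizer is almost surely unique. By the argmax theorem, $h_n$ converges in distribution to a vector with $h^{(1)}=\xi_{\tau_\infty}$ and $k-1$ standard normal remaining coordinates.

Let $\tau_\infty=\infty$. Comparison with $\theta=0$ shows that $\hat\beta'\tilde x=O_P(1)$, because $f$ vanishes at infinity. Hence $h_n^{(1)}\to0$ in probability. The hyperplane $\{(\beta,s):\beta'\tilde x=0\}$ converges to $\{h^{(1)}=0\}$. Adding to $h_n$ a bounded vector from this hyperplane changes the log-likelihood of the first observation by $o_P(1)$. By \eqref{lan} and maximality, the projection of $S_n-h_n$ on the hyperplane is $o_P(1)$. So the same limit holds, with $\xi_\infty=0$.

Finally, $n^{-1/2}E[|x|^3;\tau\le\delta]\to0$ by dominated convergence. Thus $nL_0(h/\sqrt n)\to|h|^2/2$ locally uniformly. The conditional expectation of $nL_0(\hat\theta)1_{\cG}$ is therefore $\frac12(k-1+m(\tau))+o(1)$, uniformly in large $x$. Integrate over $x$ and multiply by $\Pr(N=1)/n=\pi_n(1+o(1))$. This gives \eqref{train}. \hfill\textit{Q.E.D.}

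\subsection*{Expansion for given small vectors}
Let $H=\sum_iA_i^*A_i$. Here we condition on $X$ and suppose that
\begin{equation}\label{good}
N=0,\qquad \cG\text{ occurs},\qquad\|H/n-I\|\le\tfrac12 .
\end{equation}
Put
\[
W_i=A_iH^{-1/2},\qquad \hat h=H^{1/2}\hat\theta,\qquad w=\max_i\|W_i\|,\qquad\lambda=\sum_i\|W_i\|^4 .
\]
Since $\sum W_i^*W_i=I$, we have
\[
w\le C\delta,\qquad \max(w^4,n^{-1})\le\lambda\le kw^2,\qquad\sum_i\|W_i\|^3\le(k\lambda)^{1/2}.
\]
For $B=P,U,K$ put $B_n=\sum_iB[W_i\cdot,W_i\cdot,W_i\cdot]$, so that $B_n=O(\lambda^{1/2})$. Let $q_n(h)=(U_n+\frac12K_n)[\cdot,h,h]$, and
\[
S=\sum_iW_i^*\ell_i',\qquad R=\sum_iW_i^*(\ell''_i+I)W_i,\qquad Q=RS+\tfrac12K_n[\cdot,S,S].
\]

\begin{lem}\label{fixed}
Under \eqref{good}, for every symmetric trilinear form $B$,
\begin{align*}
E|\hat h|^2&=k+E\|R\|_F^2-\|U_n\|_F^2+E|q_n(\bG)|^2+O(\delta\lambda),\\
E\,B[\hat h,\hat h,\hat h]&=\langle B,P_n\rangle+3E\,B[\bG,\bG,q_n(\bG)]+O(\delta\lambda^{1/2}\|B\|).
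\end{align*}
Moreover $E\hat h^{\otimes2}=I+O(\lambda)$ and $E\hat h^{\otimes4}=E\bG^{\otimes4}+O(\delta)$.
\end{lem}
\noindent\textit{Proof.} Orders of random terms are meant in every fixed $L^j$. Under \eqref{good}, $Y\le C$, so Lemma \ref{tail} gives $\hat h=O(1)$. The Marcinkiewicz--Zygmund inequality gives $S=O(1)$ and $R=O(\lambda^{1/2})$. It also shows that the third derivative of the log-likelihood in $h$ at $0$ is $K_n+O(w\lambda^{1/2})$.

The event $w|\hat h|>c$ has probability $O(\lambda^j)$ for every $j$. Outside it, (F) bounds the Taylor remainder in the likelihood equation by $C|\hat h|^3\sum\|W_i\|^4F(\epsilon_i)$. This is $O(\lambda)$, hence $O(w\lambda^{1/2})$. Therefore
\[
\hat h=S+R\hat h+\tfrac12K_n[\cdot,\hat h,\hat h]+O(w\lambda^{1/2}).
\]
It follows first that $\hat h=S+O(\lambda^{1/2})$, and then that
\begin{equation}\label{stoch}
\hat h=S+Q+O(w\lambda^{1/2}).
\end{equation}

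Equivariance makes a further term of this expansion unnecessary. It gives
\[
E_\theta\hat\theta=\theta+E\hat\theta+(e^s-1)(E\hat\beta,0).
\]
The Fisher information is continuous and $E_\theta|\hat\theta|^2$ is locally bounded. So we may differentiate under the integral at $\theta=0$, as in the Cram\'er--Rao inequality \cite[Section I.7]{IH}. This gives
\[
E[(\hat h-S)\otimes S]=H^{1/2}\bigl\{(E\hat\beta,0)\otimes\nabla s\bigr\}H^{-1/2}.
\]
The trace of the right side is zero, because the $s$-coordinate of $(E\hat\beta,0)$ is zero. Its norm is $O(|E\hat\theta|)=O((\lambda/n)^{1/2})=O(\lambda)$. Since $ES^{\otimes2}=I$, we get $E\hat h^{\otimes2}=I+O(\lambda)$ and
\[
E|\hat h|^2=k+E|\hat h-S|^2=k+E|Q|^2+O(w\lambda).
\]

The quantities $E|Q|^2$, $E[S\otimes S\otimes Q]$ and $ES^{\otimes4}$ are combinations of fourth joint moments of the centered sums $S$ and $R$. A fourth cumulant containing $j$ entries of $R$ is $O(w^j\lambda)$. So, within the stated errors, we may replace $(S,R)$ by a normal pair with the same covariance. This pair is $(\bG,\ U_n[\cdot,\cdot,\bG]+R^\perp)$. Here $R^\perp$ is centered and independent of $\bG$, and $E\|R^\perp\|_F^2=E\|R\|_F^2-\|U_n\|_F^2$. The vector $Q$ becomes $R^\perp\bG+q_n(\bG)$. The remaining assertions follow from \eqref{stoch} and $ES^{\otimes3}=P_n$. \hfill\textit{Q.E.D.}

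\subsection*{Averaging over the small vectors}
Let $E_*$ denote expectation when $x,x_1,\dots,x_n$ are all conditioned to be small. Put
\[
L_*=\frac{L_0}{1-\pi_n},\qquad \bar H=E_*A_x^*A_x,\qquad \Delta=\frac Hn-\bar H,\qquad \mu_n=\frac{E_*\|A_x\|^4}n .
\]
Then $\bar H\to I$ and $n^{-1}\le\mu_n\le Cnr_n\to0$. Let $\bar T_*$ and $C_*$ be $\bar T$ and the expression \eqref{Cfull} computed with $E_*$. We show that
\begin{equation}\label{avg}
nE_*[L_*(\hat\theta);\cG]=\frac k2+\frac{C_*}n+O(\delta\mu_n).
\end{equation}

By (D), $d(v)$ differs from its Taylor polynomial of degree four by at most $Ce^{C|s|}|v|^5(1+|v|)^C$. For small $x$ we have $\|A_x\|\le2\delta\sqrt n$. So under \eqref{good} this remainder contributes $O(\delta\mu_n)$ to $nE[L_*(\hat\theta)\mid X]$. In $nL_*(h/\sqrt n)$, the cubic and quartic forms have norms $O(\mu_n^{1/2})$ and $O(\mu_n)$.

Insert $\sqrt n\hat\theta=(H/n)^{-1/2}\hat h$ and use Lemma \ref{fixed}. In the correction terms, replace $H/n$ and $\bar H$ by $I$, and $W_i$ by $A_i/\sqrt n$. Mark the resulting versions of $P_n,U_n,K_n,q_n,R,\lambda$ with a tilde. These replacements have relative size $O(\delta+\|\Delta\|)$. In the main term $\frac12\tr\{\bar H(\bar H+\Delta)^{-1}\}$, expand the inverse. Under \eqref{good} we obtain
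\begin{equation}\label{cond}
\begin{split}
nE[L_*(\hat\theta)\mid X]={}&\tfrac k2-\tfrac12\tr(\bar H^{-1}\Delta)+\tfrac12\tr\{(\bar H^{-1}\Delta)^2\}\\
&+\tfrac12\bigl\{E[\|\tilde R\|_F^2\mid X]-\|\tilde U\|_F^2+E_{\bG}|\tilde q(\bG)|^2\bigr\}\\
&+n^{-1/2}\bigl\{\tfrac16\langle\bar T_*,\tilde P\rangle+\tfrac12E_{\bG}\bar T_*[\bG,\bG,\tilde q(\bG)]\bigr\}\\
&+\tfrac1{24n}E_*d^{(4)}(0)[(A_x\bG)^{\otimes4}]\\
&+O\bigl(\|\Delta\|^3+(\delta+\|\Delta\|)(\tilde\lambda+\mu_n)\bigr).
\end{split}
\end{equation}

Rosenthal's inequality gives
\[
E_*\|\Delta\|^j\le C_j\bigl(\mu_n^{j/2}+\delta^{2j-4}\mu_n\bigr)\qquad(j\ge2).
\]
This is $O(\delta\mu_n)$ for each fixed $j\ge3$. Also $E_*\tilde\lambda=\mu_n$ and $E_*\tilde\lambda^2\le\mu_n^2+C\delta^4\mu_n$. Hence the last line of \eqref{cond} has expectation $O(\delta\mu_n)$.

We may ignore the restriction \eqref{good} in taking expectations. On $\cG$ the left side of \eqref{cond} is at most $CY^k$, and the explicit terms on the right are always at most $CY^3$ in absolute value. If $\|H/n-I\|>\frac12$, then $Y\le C\|\Delta\|$. Since $k\ge3$, this event contributes $O(\delta\mu_n)$. On $\cG^c$ only the right side has to be bounded, and there $Y\le Cn$ and $\Pr(\cG^c)=O(n^{-j})$ suffice.

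The entries of $\tilde U$ and $\tilde K$ have variance at most $Cn^{-2}E_*\|A_x\|^6\le C\delta^2\mu_n$. They may therefore be replaced by their means. Finally, $E_*\Delta=0$ and
\begin{align*}
E_*\tr\{(\bar H^{-1}\Delta)^2\}&=n^{-1}\bigl(E_*\|A_x^*A_x\|_F^2-k\bigr)+o(\mu_n),\\
E_*\|\tilde R\|_F^2&=n^{-1}\bigl(E_*\|A_x^*\ell''A_x\|_F^2-E_*\|A_x^*A_x\|_F^2\bigr).
\end{align*}
Collecting the terms gives \eqref{avg}.

\subsection*{End of the proof}
We have $E[L_0(\hat\theta);N=0,\cG]=(1-\pi_n)^{n+1}E_*[L_*(\hat\theta);\cG]$ and $|C_*|\le Cn^2r_n$. By \eqref{avg},
\[
E[L_0(\hat\theta);N=0,\cG]=\frac k{2n}-\frac{k\pi_n}2+\frac{C_*}{n^2}+O(\delta r_n)+o(r_n).
\]
Add \eqref{drop}, \eqref{test}, \eqref{train} and Lemma \ref{tail}(b). The terms $k\pi_n/2$ cancel, and we arrive at
\begin{equation}\label{final}
\ED=\frac k{2n}+\frac{C_*}{n^2}+E[\Psi(\tau);\tau>\delta]+O(\delta r_n)+o(r_n).
\end{equation}

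If $E|x|^4<\infty$, dominated convergence gives $C_*\to C_\alpha$ and $n^2E[\omega(\tau);\tau>\delta]\to0$. Letting $n\to\infty$ and then $\delta\to0$ proves \eqref{old} with \eqref{Cfull}. The form \eqref{Cshort} is derived in Appendix D.

If $E|x|^4=\infty$, then $E_*|x|^4\to\infty$. For each fixed $t$,
\[
(E_*|x|^3)^2\le2t^6+2E_*[|x|^2;|x|>t]\;E_*|x|^4 .
\]
Hence $(E_*|x|^3)^2=o(E_*|x|^4)$, and all terms of $C_*$ built from trilinear forms are $o(E_*|x|^4)$. Since $A_xA_x^*=I+|x|^2\be\otimes\be$, the other terms are expectations of polynomials of degree two in $|x|^2$. By \eqref{dexp}, their leading coefficients add up to
\begin{equation}\label{lead}
\frac{\eta_2}2+3\Bigl(\frac{(1-3a)\eta_4}{72}-\frac{\eta_2}{24}\Bigr)=\kappa .
\end{equation}
By \eqref{kappa}, therefore,
\[
\frac{C_*}{n^2}=(\kappa+o(1))E[\tau^4;\tau\le\delta]=E[\Psi(\tau);\tau\le\delta]+O(\delta r_n)+o(r_n).
\]
Insert this in \eqref{final}, and let $n\to\infty$ and then $\delta\to0$. We get $\ED=k/(2n)+E\Psi(\tau)+o(r_n)$. Proposition \ref{p1} gives $cr_n\le E\Psi(\tau)\le Cr_n$, which proves (ii). \hfill\textit{Q.E.D.}

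\section{Calculation of \eqref{Cshort} and \eqref{CN}}
The coefficient of $M_1$ is \eqref{lead}. Third moments of $x$ occur in $\bar B$ only when all three indices belong to slopes, and there $\bar B_{ijl}=B[\be,\be,\be]\,m_{ijl}$. By \eqref{ibp} and \eqref{dexp}, the values of $P,U,K,T$ at $(\be,\be,\be)$ are
\[
\eta_3,\qquad -\eta_3/2,\qquad \eta_3/2,\qquad -\alpha\eta_3/2 .
\]
By Wick's formula, $E\sum_i(\sum_{j,l}m_{ijl}\bG_j\bG_l)^2=2M_{2a}+M_{2b}$. So the third moments contribute
\[
\eta_3^2\Bigl\{-\Bigl(\frac18+\frac\alpha{12}\Bigr)M_{2a}+\Bigl(\frac1{32}+\frac\alpha{16}\Bigr)(2M_{2a}+M_{2b})\Bigr\}
\]
to \eqref{Cfull}. There are no cross terms with lower moments, because $E[x]=0$. Every other term involves only $E[xx']=I_p$ and at most two free slope indices. These terms form $c_\alpha(p)$, and \eqref{Cshort} follows.

For normal errors, $\eta_3=0$ and $C_\alpha$ is a polynomial in $\alpha$. So it suffices to find $C_\alpha$ for normal $x$ and $|\alpha|<1$. Put $b=1-\alpha'$ and $t=e^{2s}-1$. Then $d=(1-e^{-a\Lambda})/a$, where, up to terms of degree five,
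\[
\Lambda=\frac{t^2}4-\frac{(1+b)t^3}6+\frac{(1+b+b^2)t^4}8+\frac{u^2}2(1-bt+b^2t^2).
\]
At the m.l.e., $u=\hat\beta'\tilde x$ is independent of $t$, and $n(1+t)$ is $\chi^2$ with $n-j$ degrees of freedom, $j=p+1$. With $M=E|\tilde x|^4=M_1+2p+1$, up to $O(n^{-3})$,
\begin{gather*}
Et=-\frac jn,\qquad Et^2=\frac2n+\frac{j^2-2j}{n^2},\qquad Et^3=\frac{8-6j}{n^2},\qquad Et^4=\frac{12}{n^2},\\
Eu^2=\frac jn+\frac{M-j}{n^2},\qquad Eu^4=\frac{3M}{n^2}.
\end{gather*}
Substitution in $\Lambda-a\Lambda^2/2$ gives
\[
C_\alpha=\Bigl(\frac12-\frac{3a}8\Bigr)M+\frac{1+2b}4j^2+\frac{3b+5b^2}4j+\frac16-\frac{5b}{24}+\frac{15b^2}8,
\]
which is \eqref{CN}.

\end{document}
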